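\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\qed}{\hfill $\square$ \medskip}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\def\Proof{\noindent{\bf Proof.}\quad}

\begin{document}
\title{Stein's phenomenon for minimum-norm interpolation:\\
an exact criterion for Gaussian features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the minimum-norm interpolator of $n$ noisy observations can be
uniformly improved in an infinite-dimensional feature space. The noise is
Normal with known variance, and the risk is the squared prediction error
averaged over the training and future inputs.

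First, we take Gaussian features with known, commuting, trace-class
covariances. Their eigenvalues are $\lambda_j>0$ for the training inputs and
$\tilde\lambda_1\geq\tilde\lambda_2\geq\cdots$ for the future input, with
$\lambda_j=O(\tilde\lambda_j)$. We prove that the interpolator is inadmissible
if and only if $n\geq3$ and
$\sum_j(\lambda_j/\tilde\lambda_j)(\sum_{i\geq j}\lambda_i)^{n/2-1}<\infty$.
In that case we give a dominating estimator in closed form.

Next, we specialize to equal covariances. If $\lambda_j\asymp j^{-\alpha}$,
Stein's condition $n>2$ becomes $n>2\alpha/(\alpha-1)$. If overfitting is
benign, the interpolator is admissible at every sample size. The posterior mean
under the Stein prior never dominates it.

Finally, we prove one direction without Gaussian features: interpolation with a
Mat\'ern kernel of smoothness $\nu$ on $\mathbb{R}^D$ is admissible for
$n<D/\nu-2$, provided that the inputs have bounded densities.
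\end{abstract}

\section{Introduction}
Let $X=(x_1,\dots,x_n)$ be independent inputs from a distribution $P$, with
responses
$$
y_i=f(x_i)+\epsilon_i,\qquad \epsilon\sim N_n(0,\sigma^2I),
$$
where $\epsilon$ is independent of $X$. The unknown $f$ belongs to the
reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$. An independent
future input $\tilde x$ has distribution $\tilde P$, which may differ from $P$.
We regard $P$, $\tilde P$ and $\sigma>0$ as known, and rescale so that
$\sigma=1$.

A predictor is any measurable function $\delta(\tilde x;X,y)$. Its risk is
\begin{equation}
R(\delta,f):=\E\{\delta(\tilde x;X,y)-f(\tilde x)\}^2,
\label{eq:risk}
\end{equation}
which is twice the Kullback--Leibler risk of the plug-in density $N(\delta,1)$.
A predictor is inadmissible if another one has no larger risk at every
$f\in\mathcal H$ and smaller risk at some $f$.

Write $K:=(k(x_i,x_j))_{i,j}$ and $k_X(x):=(k(x_i,x))_i$. The function of
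smallest norm that fits the data is
\begin{equation}
\delta_0(x):=\ell(x)^\top y,\qquad \ell(x):=K^{-1}k_X(x).
\label{eq:interp}
\end{equation}
It is also the limit, as $t\to\infty$, of the posterior mean under the Gaussian
process prior with covariance $tk$. Thus $\delta_0$ plays the role in kernel
methods that the uniform prior plays in the Normal linear model.

In finite dimensions the uniform prior is well understood. \cite{stein1956}
showed that it gives an inadmissible estimator from dimension three on, and
\cite{brown1971} related this threshold to recurrence. \cite{baranchik1973} and
\cite{brown1990} studied random regressors. For predictive densities,
domination by shrinkage priors was proved by \cite{komaki2001} and
\cite{george2006}. \cite{kobayashi2008} and \cite{george2008} extended it to
regression, where the training and future covariances differ. The paper of
Kobayashi and Komaki ends with the question of whether shrinkage priors are
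also effective for kernel methods. That question is our starting point.

If one predicts only at the training inputs, the problem is $n$-dimensional and
Stein's theorem applies. New inputs cause no difficulty either, as long as
$\mathcal H$ has finite dimension $d\geq n$. To see this, view $X$ as an
$n\times d$ matrix of rank $n$, let $f(x)=x^\top\beta$, and let
$\tilde\Gamma=\E\,\tilde x\tilde x^\top$ be nonsingular. The minimum-norm
coefficient vector satisfies $X(\hat\beta_0-\beta)=\epsilon$. Adding
$\tilde\Gamma^{-1}X^\top h(y)$ to it therefore changes the risk, given $X$, by
$$
\E\{2\,{\rm div}\,h+h^\top X\tilde\Gamma^{-1}X^\top h\}.
$$
For $n\geq3$ this is negative when $h$ is a small positive multiple of
$-y/|y|^2$. In infinite dimensions, however, $X\tilde\Gamma^{-1}X^\top$ is
typically infinite. A correction then interacts with the part of $f$ that the
data do not see, and that part can be arbitrarily large.

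The risk of $\delta_0$ has been studied by \cite{liang2020},
\cite{bartlett2020} and many others, through bounds and limits.
\cite{kobak2020} observed that directions of small variance act as a ridge
penalty, so that a positive penalty need not help. \cite{kim2026} compare
spectral filters with one another under a bound on the signal-to-noise ratio.
\cite{huber2013} showed that James--Stein shrinkage can do harm out of sample,
conditionally on the design, and \cite{muandet2016} studied shrinkage for kernel
means. To our knowledge, the admissibility of $\delta_0$ under (\ref{eq:risk})
has not been determined in infinite dimensions.

We determine it for Gaussian features, the basic example in
\cite{bartlett2020}, and we let the future covariance change.

\medskip
\noindent{\bf Model (G).}
The inputs lie in $\ell^2$, $k(x,x')=\langle x,x'\rangle$, and
$f=\langle\beta,\cdot\rangle$ with $\beta\in\ell^2$. The input distributions are
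$P=N(0,{\rm diag}(\lambda_j))$ and $\tilde P=N(0,{\rm diag}(\tilde\lambda_j))$,
where all eigenvalues are positive and
$$
\tilde\lambda_1\geq\tilde\lambda_2\geq\cdots,\qquad
\sum_j\tilde\lambda_j<\infty,\qquad
\sup_j\lambda_j/\tilde\lambda_j<\infty .
$$

Our main result, Theorem \ref{thm:main}, states that in this model $\delta_0$ is
inadmissible if and only if $n\geq3$ and
\begin{equation}
S_n:=\sum_{j=1}^\infty\frac{\lambda_j}{\tilde\lambda_j}\,\rho_j^{\,n/2-1}<\infty,
\qquad\mbox{where}\quad \rho_j:=\sum_{i\geq j}\lambda_i .
\label{eq:series}
\end{equation}
Depending on the spectrum, Stein's phenomenon can begin at any sample size from
three on, or never.

Necessity is proved in Section \ref{sec:adm} and sufficiency in Section
\ref{sec:inadm}. Section \ref{sec:app} treats benign overfitting, the Stein
prior, and stationary kernels on $\mathbb{R}^D$.

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm. The symbol $\|\cdot\|$
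denotes the operator norm of a matrix and the $L^2(\tilde P)$ norm of a
function. Positive constants $c,C$ may change from line to line. They depend
only on $n$, $k$, $P$ and $\tilde P$.

\section{Prior distributions that compensate for the noise}
\label{sec:adm}
Without noise, $\delta_0$ would be the Bayes predictor for the prior covariance
$tk$. We subtract from $tk$ a kernel $U$ that resembles the covariance of white
noise. The observation noise then restores what was removed, and $\delta_0$ is
very nearly Bayes. The larger $t$ is, the closer to white noise $U$ can be. This
construction uses the familiar likeness between small eigendirections and noise
\citep{bartlett2020,kobak2020}, and the comparison with Bayes rules follows
\cite{blyth1951}.

The first lemma does not need Model (G). Let $k$ be continuous on a separable
metric space, and assume that $K$ is almost surely invertible with
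\begin{equation}
\E\|K^{-1}\|<\infty,\qquad \E\,k(\tilde x,\tilde x)<\infty .
\label{eq:standing}
\end{equation}
Since $\ell(x)^\top K\ell(x)\leq k(x,x)$, we have
\begin{equation}
|\ell(x)|^2\leq\|K^{-1}\|\,k(x,x).
\label{eq:ell}
\end{equation}
The squared bias of $\delta_0(x)$ given $X$ is at most
$\|f\|_{\mathcal H}^2k(x,x)$, so $\delta_0$ has finite risk.

Let $t>0$, and let $U$ be a continuous kernel such that $U$ and $tk-U$ are both
positive semidefinite. Put $U_X(x):=(U(x_i,x))_i$ and
\begin{equation}
\begin{gathered}
\Delta:=(U(x_i,x_j))_{i,j}-I,\qquad V:=tK-\Delta\succeq I,\\
b(x):=\{\Delta\ell(x)-U_X(x)\}^\top V^{-1}y .
\end{gathered}
\label{eq:b}
\end{equation}
We write $\E_U$ for expectation under $X\sim P^n$ and $y\,|\,X\sim N_n(0,V)$.

\begin{lemma}
\label{lem:bayes}
If $R(\delta_0+g,f)\leq R(\delta_0,f)$ for every $f\in\mathcal H$, then
$$
\E_U\|g\|^2\leq2\,\E_U\big(\|g\|\,\|b\|\big)
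\qquad\mbox{and}\qquad
\E_U\|g\|^2\leq4\,\E_U\|b\|^2<\infty .
$$
\end{lemma}

\Proof
Let $(e_l)$ be an orthonormal basis of the reproducing kernel Hilbert space of
$tk-U$. This space is contained in $\mathcal H$, because $U$ is positive
semidefinite \citep{aronszajn1950}. With independent standard Normal variables
$\xi_l$, put $F_N:=\sum_{l\leq N}\xi_le_l\in\mathcal H$. At each point, $F_N$
converges almost surely to a Gaussian process $F$ with covariance $tk-U$.

The paths of $F$ need not lie in $\mathcal H$, so we pass to the limit. We have
$$
\E R(\delta_0,F_N)=\E|\ell(\tilde x)|^2+
\sum_{l\leq N}\E\{e_l(\tilde x)-\ell(\tilde x)^\top e_l(X)\}^2 .
$$
This increases to $\E R(\delta_0,F)$, which is at most
$\E|\ell(\tilde x)|^2+t\,\E k(\tilde x,\tilde x)<\infty$. For
$\delta=\delta_0+g$, apply Fatou's lemma to
$$
\E R(\delta,F_N)=\E\int\{\delta(\tilde x;X,y)-F_N(\tilde x)\}^2
N_n(y;F_N(X),I)\,\diff y .
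$$
It gives $\E R(\delta,F)\leq\E R(\delta_0,F)$.

Under the prior $F$ we have $y\,|\,X\sim N_n(0,V)$, and the posterior mean is
$(tk_X-U_X)^\top V^{-1}y$. Since $\delta_0=(tk_X-\Delta\ell)^\top V^{-1}y$, the
posterior mean equals $\delta_0+b$. Subtracting its Bayes risk from both sides
gives $\E_U\|g-b\|^2\leq\E_U\|b\|^2<\infty$, and both claims follow. \qed

For the rest of this section and the next, assume Model (G). Write
$x_{ij}=\lambda_j^{1/2}z_{ij}$. The columns $z_j=(z_{ij})_{i\leq n}$ are
independent $N_n(0,I)$ vectors, and $K=\sum_j\lambda_jz_jz_j^\top$. Put
$$
w_j:=\tilde\lambda_j/\lambda_j\geq c,\qquad \kappa:=1+\|K\|+\|K^{-1}\| .
$$
All moments of $\kappa$ are finite, by Minkowski's inequality and Lemma
\ref{lem:moments} in the appendix. In particular, (\ref{eq:standing}) holds.

The accuracy with which the noise can be compensated is measured by
\begin{equation}
\omega(t):=\inf\Big\{\Big(1-\sum_ju_j\Big)^2+\sum_jw_ju_j^2\ :\
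0\leq u_j\leq t\lambda_j/2\Big\}.
\label{eq:omega}
\end{equation}
The choice $u=0$ shows that $\omega(t)\leq1$. For a correction $g$, define
$$
\varphi_t(y):=\exp\Big(-\frac{y^\top(tK+I)^{-1}y}{2}\Big),\qquad
M(t):=\E\int\kappa^{-n/2}\varphi_t(y)\,\|g(\cdot\,;X,y)\|^2\,\diff y .
$$
Both are nondecreasing in $t$.

\begin{lemma}
\label{lem:growth}
Assume Model (G). If $R(\delta_0+g,f)\leq R(\delta_0,f)$ for every
$f\in\mathcal H$, then for all $t\geq1$,
\begin{align}
M(t/2)&\leq C\,t^{n/2-1}\omega(t),\label{eq:M1}\\
M(t/2)^2&\leq C\,t^{n/2-1}\omega(t)\,\{M(t)-M(t/2)\}.\label{eq:M2}
\end{align}
\end{lemma}

\Proof
Fix a sequence $u$ allowed in (\ref{eq:omega}), and let $\omega_u$ be its value.
We apply Lemma \ref{lem:bayes} with $U(x,x')=\sum_j(u_j/\lambda_j)x_jx_j'$, where
$x_j,x_j'$ denote coordinates. Then
$$
\Delta=\sum_ju_j(z_jz_j^\top-I)-\Big(1-\sum_ju_j\Big)I
$$
and
$$
\frac{t}{2\kappa}I\preceq\frac t2K+I\preceq V\preceq tK+I\preceq t\kappa I .
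$$
Hence the density $p$ of $N_n(0,V)$ satisfies
\begin{equation}
c\,\kappa^{-n/2}\varphi_{t/2}\leq t^{n/2}p\leq C\kappa^{n/2}\varphi_t .
\label{eq:density}
\end{equation}

We first bound $b$. We have
$\int|U_X|^2\diff\tilde P=\sum_jw_ju_j^2|z_j|^2$ and
$|V^{-1}y|\leq2\kappa|y|/t$. By (\ref{eq:ell}) and (\ref{eq:b}),
\begin{equation}
\|b\|^2\leq C\kappa^3B\,\frac{|y|^2}{t^2},\qquad
B:=\|\Delta\|^2+\sum_jw_ju_j^2|z_j|^2 .
\label{eq:bbound}
\end{equation}
Each entry of $\sum_ju_j(z_jz_j^\top-I)$ is a sum of independent centered terms
and has fourth moment at most $C(\sum_ju_j^2)^2$. As $w_j\geq c$, it follows
that $(\E B^2)^{1/2}\leq C\omega_u$.

Next write $\varphi_{t/2}=\varphi_te^{-q}$, where
$$
q=\frac14\,y^\top tK\Big(\frac t2K+I\Big)^{-1}(tK+I)^{-1}y
\geq\frac{|y|^2}{4\kappa^3t}.
$$
We use $(1-e^{-q})^{-1}\leq1+1/q$ and $\varphi_t\leq e^{-|y|^2/(2\kappa t)}$.
Together with (\ref{eq:bbound}), they give
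\begin{align*}
G&:=\E\int\kappa^{3n/2}\,\frac{\varphi_t\,\|b\|^2}{1-e^{-q}}\,\diff y\\
&\leq\frac{C}{t^2}\,\E\Big[\kappa^{3n/2+3}B
\int(|y|^2+4\kappa^3t)\,e^{-|y|^2/(2\kappa t)}\diff y\Big]\\
&\leq C\,t^{n/2-1}\,\E(\kappa^{2n+6}B)\ \leq\ C\,t^{n/2-1}\omega_u .
\end{align*}

By (\ref{eq:density}) and the second inequality of Lemma \ref{lem:bayes},
$$
M(t/2)\leq Ct^{n/2}\E_U\|g\|^2\leq Ct^{n/2}\E_U\|b\|^2\leq CG .
$$
Since $t\geq1$ is arbitrary, $M$ is finite everywhere. By the first inequality
of that lemma and the Cauchy--Schwarz inequality,
$$
M(t/2)\leq C\,\E\int\kappa^{n/2}\varphi_t\|g\|\,\|b\|\,\diff y
\leq C\,G^{1/2}\Big\{\E\int\kappa^{-n/2}\varphi_t(1-e^{-q})\|g\|^2\diff y\Big\}^{1/2}.
$$
The expression in braces is $M(t)-M(t/2)$. Taking the infimum over $u$ completes
the proof. \qed

The next argument is a discrete analogue of the differential inequality method
of \cite{hodges1951} and \cite{stein1956}.

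\begin{theorem}
\label{thm:adm}
Assume Model (G). If $n\leq2$ or $S_n=\infty$, then $\delta_0$ is admissible.
\end{theorem}

\Proof
Suppose that $\delta_0+g$ dominates $\delta_0$. Then $g$ does not vanish almost
everywhere, so $M(t)>0$ for all $t>0$. For $0<a\leq a'$ we have
$$
\min\Big\{\frac1a,\frac{a'-a}{a^2}\Big\}\leq2\Big(\frac1a-\frac1{a'}\Big),
$$
as one sees by separating the cases $a'\leq2a$ and $a'>2a$. Lemma
\ref{lem:growth} therefore yields
$$
\frac{t^{1-n/2}}{\omega(t)}\leq C\Big\{\frac1{M(t/2)}-\frac1{M(t)}\Big\}.
$$
The right-hand side telescopes along $t=1,2,4,\dots$, and so
\begin{equation}
\sum_{t=1,2,4,\dots}\frac{t^{1-n/2}}{\omega(t)}<\infty .
\label{eq:dyadic}
\end{equation}
Since $\omega\leq1$, this forces $n\geq3$.

It remains to deduce $S_n<\infty$. For each $t$ in (\ref{eq:dyadic}), consider
the finite set $\mathcal J_t:=\{j:2/t\leq\rho_j<4/t\}$. If it is not empty, let
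$m$ be its largest element. Take $u_j=\lambda_j/\rho_m$ for $j\geq m$ and $u_j=0$
otherwise. Then $u_j\leq t\lambda_j/2$ and $\sum_ju_j=1$, so that
$$
\omega(t)\leq\rho_m^{-2}\sum_{j\geq m}\tilde\lambda_j\lambda_j
\leq\tilde\lambda_m/\rho_m .
$$
Also $\sum_{j\in\mathcal J_t}\lambda_j\leq4/t\leq2\rho_m$, and
$\tilde\lambda_j\geq\tilde\lambda_m$ on $\mathcal J_t$. Hence
$$
\sum_{j\in\mathcal J_t}\frac{\lambda_j}{\tilde\lambda_j}\rho_j^{\,n/2-1}
\leq\Big(\frac4t\Big)^{n/2-1}\frac{2\rho_m}{\tilde\lambda_m}
\leq C\,\frac{t^{1-n/2}}{\omega(t)} .
$$
The sets $\mathcal J_t$ cover all but finitely many indices. By
(\ref{eq:dyadic}), $S_n<\infty$. \qed

\section{Shrinkage depending on the future covariance}
\label{sec:inadm}
We now construct an improvement when $n\geq3$ and $S_n<\infty$. The
finite-dimensional correction from the introduction cannot be applied to all
coordinates at once. We apply it to roughly those $j$ for which $\rho_j|y|^2$
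exceeds a small constant.

Define
$$
\psi(u):=(n+2-u)e^{-u/2},\qquad \Psi(a):=\int_0^au^{n/2-1}\psi(u)\,\diff u .
$$
Then $\Psi(a)=2a^{n/2}e^{-a/2}+2\int_0^au^{n/2-1}e^{-u/2}\diff u$ is positive,
and
\begin{equation}
\Psi(a)\leq\bar\Psi(a):=\int_0^au^{n/2-1}|\psi(u)|\,\diff u
\leq C\min\{1,a^{n/2}\}.
\label{eq:Psi}
\end{equation}
The change of sign in $\psi$ cancels the leading term of the truncation error.
This cancellation is what lets the construction reach the exact boundary.

Write $X^\top y:=\sum_iy_ix_i$, and let $\hat\beta_0=X^\top K^{-1}y$ be the
coefficient vector of $\delta_0$. For constants $\gamma,\eta>0$, put
\begin{equation}
\hat\beta_{1,j}:=\hat\beta_{0,j}
-\gamma\,\Psi\Big(\frac{\rho_j|y|^2}{\eta}\Big)
\frac{(X^\top y)_j}{\tilde\lambda_j\,|y|^n},\qquad
\delta_1:=\langle\hat\beta_1,\cdot\rangle .
\label{eq:estimator}
\end{equation}
This predictor belongs to $\mathcal H$. Indeed, summing
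$\rho_i^{n/2}-\rho_{i+1}^{n/2}\leq(n/2)\lambda_i\rho_i^{n/2-1}$ over $i\geq j$
gives $\rho_j^{n/2}/\tilde\lambda_j\leq nS_n/2$. By (\ref{eq:Psi}), the factor
multiplying $(X^\top y)_j$ is then bounded in $j$.

In Lemma \ref{lem:cut} and Theorem \ref{thm:inadm} we allow any true noise
variance $\sigma^2\geq1$. Put
$$
\theta_j:=\lambda_j^{1/2}\beta_j,\qquad
\hat\theta_j:=\lambda_jz_j^\top K^{-1}y,\qquad
v:=\sigma^2+|\theta|^2,\qquad s:=|y|^2 .
$$
Then $y=\sum_j\theta_jz_j+\epsilon\sim N_n(0,vI)$ and
$R(\delta_0,f)=\E\sum_jw_j(\hat\theta_j-\theta_j)^2$. Regressing the features on
the responses gives
\begin{equation}
z_j=\frac{\theta_j}{v}\,y+\zeta_j .
\label{eq:regress}
\end{equation}
The array $(\zeta_{ij})$ is independent of $y$. Its $n$ rows are independent
centered Gaussian sequences with covariance $I-\theta\theta^\top/v$.

\begin{lemma}
\label{lem:cut}
Assume Model (G) with $\sigma^2\geq1$. For every integer $J\geq0$ and every
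$t>0$, with $\tau:=v/t$,
$$
\E\Big[\psi(s/t)\sum_{j\leq J}y^\top z_j(\hat\theta_j-\theta_j)\Big]
\geq\frac{n(n+2)}{(1+\tau)^{n/2+2}}
-\frac{C\,v\,\rho_{J+1}}{(1+\tau)^{(n+3)/2}} .
$$
The constant $C$ does not depend on $\beta$, $\sigma$, $J$ or $t$.
\end{lemma}

\Proof
Let $K_J:=\sum_{j>J}\lambda_jz_jz_j^\top$ and
$\epsilon^{(J)}:=\epsilon+\sum_{j>J}\theta_jz_j$. Because
$\sum_jz_j\hat\theta_j=y$,
\begin{equation}
\sum_{j\leq J}z_j(\hat\theta_j-\theta_j)=\epsilon^{(J)}-K_JK^{-1}y .
\label{eq:identity}
\end{equation}
Write $y=v^{1/2}re$, where $r^2\sim\chi^2_n$ and $e$ is an independent uniform
unit vector. From
$$
\E\,r^2\exp(-\tau r^2/2)=\frac{n}{(1+\tau)^{n/2+1}},\qquad
\E\,r^4\exp(-\tau r^2/2)=\frac{n(n+2)}{(1+\tau)^{n/2+2}},
$$
we obtain
\begin{equation}
\E\{r^2\psi(\tau r^2)\}=n(n+2)(1+\tau)^{-n/2-2}.
\label{eq:cancel}
\end{equation}

For the first term of (\ref{eq:identity}), note that
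$\E(\epsilon^{(J)}\,|\,y)=(\sigma^2+\sum_{j>J}\theta_j^2)\,y/v$. Thus
$$
\E\{\psi(s/t)\,y^\top\epsilon^{(J)}\}
=\Big(\sigma^2+\sum_{j>J}\theta_j^2\Big)\E\{r^2\psi(\tau r^2)\}
\geq n(n+2)(1+\tau)^{-n/2-2}.
$$
The signal in the uncorrected coordinates therefore has the favorable sign,
however large it is.

For the second term, fix $e$ and regard
$z_j=r\,(\theta_j/v^{1/2})\,e+\zeta_j$ as a function of $r\geq0$. Write $K(r)$
and $K_J(r)$ for the resulting matrices, and put
$$
T_e(r):=\E_\zeta\{e^\top K_J(r)K(r)^{-1}e\}.
$$
Since $\theta_j^2\leq v$,
$$
\|K_J(0)\|\leq\sum_{j>J}\lambda_j|\zeta_j|^2,\qquad
\|K_J(r)-K_J(0)\|\leq\sum_{j>J}\lambda_j(2r|\zeta_j|+r^2).
$$
The $L^4$ norms of these variables are at most $C\rho_{J+1}$ and
$C\rho_{J+1}(r+r^2)$. The case $J=0$ covers $K$ itself. By Lemma
\ref{lem:moments}, $\E_\zeta\|K(r)^{-1}\|^4\leq C$ uniformly in $r$, $e$,
$\theta$ and $v$. Now
\begin{align*}
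K_J(r)K(r)^{-1}-K_J(0)K(0)^{-1}
={}&\{K_J(r)-K_J(0)\}K(r)^{-1}\\
&-K_J(0)K(r)^{-1}\{K(r)-K(0)\}K(0)^{-1},
\end{align*}
so H\"older's inequality gives
$$
|T_e(0)|\leq C\rho_{J+1},\qquad |T_e(r)-T_e(0)|\leq C\rho_{J+1}(r+r^2).
$$
We apply (\ref{eq:cancel}) to the constant $T_e(0)$, and the bound
$|\psi(u)|\leq C\exp(-u/4)$ to the remainder. This gives
\begin{align*}
\big|\E\{\psi(s/t)\,y^\top K_JK^{-1}y\}\big|
&=v\,\big|\E\{r^2\psi(\tau r^2)T_e(r)\}\big|\\
&\leq Cv\rho_{J+1}\big[(1+\tau)^{-n/2-2}
+\E\{(r^3+r^4)\exp(-\tau r^2/4)\}\big]\\
&\leq Cv\rho_{J+1}(1+\tau)^{-(n+3)/2}.
\end{align*}
The lemma now follows from (\ref{eq:identity}). \qed

\begin{theorem}
\label{thm:inadm}
Assume Model (G), $n\geq3$ and $S_n<\infty$. There are $\gamma,\eta>0$, depending
only on $n$ and the two spectra, such that the predictor (\ref{eq:estimator})
satisfies
$$
R(\delta_1,f)\leq R(\delta_0,f)
-\gamma\Big(\sigma^2+\sum_j\lambda_j\beta_j^2\Big)^{-n/2}
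$$
for every $\beta\in\ell^2$ and every $\sigma^2\geq1$.
\end{theorem}

\Proof
Put
$$
A_j(s):=s^{-n/2}\Psi(\rho_js/\eta)
=\int_{\eta/\rho_j}^\infty t^{-n/2-1}\psi(s/t)\,\diff t ,
$$
and define $\bar A_j\geq A_j$ in the same way from $\bar\Psi$ and $|\psi|$. The
estimator (\ref{eq:estimator}) replaces $\hat\theta_j$ by
$\hat\theta_j-\gamma A_j(s)\,y^\top z_j/w_j$. Therefore
$$
R(\delta_1,f)-R(\delta_0,f)\leq-2\gamma L+\gamma^2Q,
$$
where
$$
L:=\E\sum_jA_j(s)\,y^\top z_j(\hat\theta_j-\theta_j),\qquad
Q:=\sum_j\frac1{w_j}\,\E\{\bar A_j(s)^2(y^\top z_j)^2\}.
$$

We start with $Q$. By (\ref{eq:regress}),
$\E\{(y^\top z_j)^2\,|\,y\}\leq s(1+s/v)$. The density of $s$ is a constant
multiple of $v^{-n/2}s^{n/2-1}e^{-s/(2v)}$, and $(1+s/v)e^{-s/(2v)}\leq2$. Hence
\begin{align*}
\E\{\bar A_j(s)^2(y^\top z_j)^2\}
&\leq Cv^{-n/2}\int_0^\infty s^{-n/2}\,\bar\Psi(\rho_js/\eta)^2\,\diff s\\
&=Cv^{-n/2}\Big(\frac{\rho_j}{\eta}\Big)^{n/2-1}
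\int_0^\infty a^{-n/2}\,\bar\Psi(a)^2\,\diff a .
\end{align*}
The last integral is finite by (\ref{eq:Psi}), because $n\geq3$. Summing over $j$
gives
\begin{equation}
Q\leq C\eta^{1-n/2}S_n\,v^{-n/2}.
\label{eq:Q}
\end{equation}

We turn to $L$. By the Cauchy--Schwarz inequality,
$$
\E\sum_j\bar A_j(s)\,|y^\top z_j|\,|\hat\theta_j-\theta_j|
\leq\{Q\,R(\delta_0,f)\}^{1/2}<\infty,
$$
so Fubini's theorem applies. With $J(t):=\#\{j:\rho_j\geq\eta/t\}$, it gives
$$
L=\int_0^\infty t^{-n/2-1}\,
\E\Big[\psi(s/t)\sum_{j\leq J(t)}y^\top z_j(\hat\theta_j-\theta_j)\Big]\diff t .
$$
By the definition of $J(t)$, we have $v\rho_{J(t)+1}<\eta v/t$. Lemma
\ref{lem:cut} and the substitution $\tau=v/t$ now yield
$$
v^{n/2}L\geq\int_0^\infty\frac{n(n+2)\,\tau^{n/2-1}}{(1+\tau)^{n/2+2}}\,\diff\tau
-C\eta\int_0^\infty\frac{\tau^{n/2}}{(1+\tau)^{(n+3)/2}}\,\diff\tau .
$$
The first integral equals $4$, and the second is finite. Choose $\eta$ so small
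that $L\geq v^{-n/2}$. Then use (\ref{eq:Q}) to choose $\gamma$ so small that
$\gamma Q\leq v^{-n/2}$. Neither choice depends on $\beta$ or $\sigma$, and the
risk difference is at most $-\gamma v^{-n/2}$. \qed

Theorems \ref{thm:adm} and \ref{thm:inadm} together give the main result.

\begin{theorem}
\label{thm:main}
In Model (G) with known noise variance, the minimum-norm interpolator is
inadmissible under the risk (\ref{eq:risk}) if and only if
$$
n\geq3\qquad\mbox{and}\qquad
\sum_{j=1}^\infty\frac{\lambda_j}{\tilde\lambda_j}
\Big(\sum_{i\geq j}\lambda_i\Big)^{n/2-1}<\infty .
$$
\end{theorem}

The criterion is the same if $\sigma$ is an unknown parameter in
$[\sigma_0,\infty)$ with $\sigma_0>0$ known. After rescaling to $\sigma_0=1$,
Theorem \ref{thm:inadm} covers this whole range. In the other direction, the
proof of Theorem \ref{thm:adm} at $\sigma=1$ already forces $g=0$ almost
everywhere.

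\section{Application to kernel methods}
\label{sec:app}
We first evaluate the criterion for common spectra.

\begin{example}
\label{ex:power}
\rm
In Model (G), let $\tilde\lambda_j=\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$.
Then $\rho_j\asymp j^{1-\alpha}$, and
$$
\delta_0\mbox{ is admissible}\quad\Longleftrightarrow\quad
n\leq\frac{2\alpha}{\alpha-1}.
$$
Inadmissibility begins at $n=5$ for $\alpha=2$, and at $n=23$ for $\alpha=1.1$.
For exponentially decaying eigenvalues it begins at $n=3$. For
$\lambda_j\asymp j^{-1}\log^{-2}(j+1)$ it never begins.

If $\lambda_j\asymp j^{-\alpha}$ and $\tilde\lambda_j\asymp j^{-\tilde\alpha}$
with $1<\tilde\alpha\leq\alpha$, then $\delta_0$ is admissible exactly when
$n\leq\max\{2,\,2\tilde\alpha/(\alpha-1)\}$. A change in the future covariance
can thus change the critical sample size.
\end{example}

Overfitting is called benign when the risk of the interpolator tends to zero as
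$n\to\infty$. This asymptotic property has an exact consequence at each finite
$n$.

\begin{corollary}
\label{cor:benign}
Assume Model (G) with a fixed spectrum $\tilde\lambda_j=\lambda_j$. If
$R(\delta_0,f)\to0$ as $n\to\infty$ for some $f\in\mathcal H$, then $\delta_0$ is
admissible for every $n$.
\end{corollary}

\Proof
We use the lower bound in the main theorem of \cite{bartlett2020}. For Gaussian
features and $\sigma=1$, it provides absolute constants $c_1>1$ and $c_2>0$ such
that
$$
R(\delta_0,f)\geq c_2\min\Big\{1,\frac{j_n-1}{n}\Big\},\qquad
j_n:=\inf\{j\geq1:\rho_j\geq c_1n\lambda_j\}.
$$
Hence $j_n=o(n)$. Fix an integer $m\geq2$. For all large $j$, the index
$i:=j_{2mj}$ satisfies $i\leq j$ and $\lambda_i\leq\rho_i/(2mj)$. Therefore
$$
\rho_{mj}\geq\rho_i-mj\lambda_i\geq\rho_i/2\geq\rho_j/2 .
$$
Given $p>0$, take $m\geq2^p$. Iterating the last inequality shows that
$j\rho_j^p$ does not tend to zero. Since $\rho_j$ is decreasing,
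$\sum_j\rho_j^p=\infty$. Theorem \ref{thm:adm} thus applies for every $n$. \qed

We next consider the Stein prior. In $\mathbb{R}^d$, the density
$|\beta|^{-(d-2)}$ is proportional to $\int_0^\infty N_d(\beta;0,tI)\,\diff t$.
Its counterpart for a kernel is the mixture of centered Gaussian processes with
covariance $tk$, with Lebesgue measure on $t>0$. The posterior is proper for
$n\geq3$. In terms of $\tau=1/t$, its mean is the averaged ridge predictor
$$
\delta_{\rm S}(x)=k_X(x)^\top\,\E\{(K+\tau I)^{-1}\,|\,X,y\}\,y ,
$$
where the posterior density of $\tau$ is proportional to
\begin{equation}
\tau^{n/2-2}\det(K+\tau I)^{-1/2}
\exp\Big(-\frac{\tau\,y^\top(K+\tau I)^{-1}y}{2}\Big).
\label{eq:post}
\end{equation}
Like the James--Stein estimator, $\delta_{\rm S}$ makes a correction of order
$1/|y|$. The next result shows that this is too large.

\begin{proposition}
\label{prop:stein}
Assume Model (G) and $\sum_j\lambda_j/\tilde\lambda_j=\infty$, as holds for equal
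covariances. If $R(\delta_0+g,f)\leq R(\delta_0,f)$ for every $f\in\mathcal H$,
then
$$
\liminf_{m\to\infty}\,m\,\|g(\cdot\,;X,my)\|=0\qquad\mbox{for almost all }(X,y).
$$
In particular, for each $n\geq3$ there is an $f\in\mathcal H$ with
$R(\delta_{\rm S},f)>R(\delta_0,f)$.
\end{proposition}

\Proof
Fix $N$, and let $u_j=w_j^{-1}/\sum_{i\leq N}w_i^{-1}$ for $j\leq N$ and $u_j=0$
otherwise. This sequence is allowed in (\ref{eq:omega}) for large $t$, and its
value is $1/\sum_{i\leq N}w_i^{-1}$. Hence $\omega(t)\to0$ as $t\to\infty$.

Take $t=m^2$ in (\ref{eq:M1}) and replace $y$ by $my$. Since
$\varphi_{t/2}(my)\geq\exp(-y^\top K^{-1}y)$,
$$
\E\int\kappa^{-n/2}\exp(-y^\top K^{-1}y)\,m^2\|g(\cdot\,;X,my)\|^2\,\diff y
\leq C\omega(m^2)\longrightarrow0 .
$$
Fatou's lemma proves the first claim.

For $g=\delta_{\rm S}-\delta_0$ and $y\neq0$, we have
$$
m\,g(x;X,my)=-k_X(x)^\top K^{-1}\,\E\{m^2\tau(K+\tau I)^{-1}\,|\,X,my\}\,y .
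$$
With data $my$, the range $\tau>1$ in (\ref{eq:post}) makes an exponentially
small contribution. On $\tau\leq1$ we change variables to $m^2\tau$ and use
dominated convergence. The limiting law of $m^2\tau$ is Gamma with shape $n/2-1$
and rate $y^\top K^{-1}y/2$, and
$$
m\,g(\cdot\,;X,my)\longrightarrow-\frac{n-2}{y^\top K^{-1}y}\,k_X^\top K^{-2}y .
$$
The limit is nonzero in $L^2(\tilde P)$, because the inputs are linearly
independent and all $\tilde\lambda_j$ are positive. Thus $\delta_{\rm S}$ violates
the necessary condition just proved. \qed

Finally, we leave Model (G) and show that the delay of Stein's phenomenon also
occurs for standard kernels on $\mathbb{R}^D$.

\begin{theorem}
\label{thm:matern}
Let $k(x,x')=\int\cos\{\xi^\top(x-x')\}\,\hat k(\xi)\,\diff\xi$ on
$\mathbb{R}^D$, where $\hat k$ is even and integrable and
$$
\hat k(\xi)\geq c\,(1+|\xi|)^{-D-2\nu}
$$
for some $c,\nu>0$. Let $P$ and $\tilde P$ have bounded densities. If
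$n<D/\nu-2$, then $\delta_0$ is admissible under the risk (\ref{eq:risk}).
\end{theorem}

\Proof
Constants may depend on $\nu$ here. Let $\chi$ be a smooth, even, positive
definite function that vanishes outside the open unit ball, with $\chi(0)=1$. For
$0<r\leq1$, put $U_r(x,x'):=\chi((x-x')/r)$. Its spectral density is at most
$$
Cr^D(1+r|\xi|)^{-D-2\nu}\leq Cr^{-2\nu}(1+|\xi|)^{-D-2\nu}.
$$
Hence there is a constant $C_1\geq1$ such that $C_1r^{-2\nu}k-U_r$ is positive
semidefinite for all such $r$.

Let $d_X:=\min\{1,\min_{i\neq j}|x_i-x_j|\}$. At $r=d_X$ the Gram matrix of $U_r$
is the identity, so $\|K^{-1}\|\leq C_1d_X^{-2\nu}$. We also have
$\Pr(d_X<r)\leq Cr^D$ and $D>2\nu$. It follows that (\ref{eq:standing}) holds and
that
$$
\E\big(\|K^{-1}\|\,1\{d_X<r\}\big)\leq Cr^{D-2\nu}.
$$

Suppose that the risk of $\delta_0+g$ is nowhere larger than that of $\delta_0$.
Apply Lemma \ref{lem:bayes} with $U=U_r$ and $t=C_1r^{-2\nu}$. We have
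$\|\Delta\|\leq n$, and $\Delta=0$ unless $d_X<r$. Moreover,
$\E|U_X(\tilde x)|^2\leq Cr^D$. Since $V\succeq I$, equations (\ref{eq:ell}) and
(\ref{eq:b}) give
$$
\E_U\|b\|^2\leq\E\,|\Delta\ell(\tilde x)-U_X(\tilde x)|^2\leq Cr^{D-2\nu}.
$$
The kernel is bounded, so $I\preceq V\preceq CtI$. The density of $N_n(0,V)$ is
therefore at least $c\,t^{-n/2}e^{-|y|^2/2}$, and
$$
\E\int e^{-|y|^2/2}\|g\|^2\,\diff y\leq Ct^{n/2}r^{D-2\nu}\leq Cr^{D-(n+2)\nu}.
$$
Letting $r\to0$ shows that $g=0$ almost everywhere. \qed

\begin{example}
\rm
The Mat\'ern kernel of smoothness $\nu$ satisfies the spectral condition of
Theorem \ref{thm:matern}. In particular, for bounded input densities,
interpolation with the Laplace kernel $e^{-|x-x'|}$ is admissible for all
$n\leq2D-3$. If $\hat k(\xi)=(1+|\xi|)^{-D}\log^{-2}(2+|\xi|)$, the condition
holds for every $\nu>0$, and interpolation is admissible for every $n$.

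For uniform inputs on a cube, the Mat\'ern eigenvalues are of order
$j^{-1-2\nu/D}$ \citep{widom1963}. Gaussian features with this spectrum give
admissibility exactly for $n\leq D/\nu+2$, by Example \ref{ex:power}. The bound in
Theorem \ref{thm:matern} has the same leading term.
\end{example}

\section{Conclusions and discussions}
For Gaussian features, the series (\ref{eq:series}) decides whether minimum-norm
interpolation can be uniformly improved. This gives a two-part answer, for
squared prediction error, to the question of \cite{kobayashi2008}. Shrinkage does
yield a uniform improvement once $n\geq3$ and the series converges. With equal
covariances, however, the Stein prior does not supply it. The estimator
(\ref{eq:estimator}) succeeds by shrinking much less for large $|y|$, and by
letting the number of corrected coordinates grow with $|y|$.

The admissibility results do not say that interpolation has small risk. They say
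that any method that lowers its risk at one regression function raises it at
another. Similarly, the constants in Theorem \ref{thm:inadm} were chosen only to
establish domination, and the guaranteed gain may be small.

Three questions remain open. We have proved no converse to Theorem
\ref{thm:matern}, since the proof of Lemma \ref{lem:cut} uses the joint Normality
of features and responses. We have not treated covariances that fail to commute,
or for which $\lambda_j/\tilde\lambda_j$ is unbounded. Finally, our results cover
Kullback--Leibler risk only within the class of plug-in densities. General
predictive densities must also estimate the size of the unseen part of $f$, and
may obey a different criterion.

\appendix
\section{Finiteness of the inverse moments}
The following bound is used twice. The case $\theta=0$, $\mu=0$ gives the moments
of $\kappa$, and the general case is needed in Lemma \ref{lem:cut}.

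\begin{lemma}
\label{lem:moments}
Let $v>0$ and $|\theta|^2\leq v$. Let $z_{ij}=\mu_{ij}+\zeta_{ij}$, where $\mu$ is
a bounded deterministic array and the $n$ rows of $\zeta$ are independent
centered Gaussian sequences with covariance $I-\theta\theta^\top/v$. For every
positive integer $p$, the matrix $K=\sum_j\lambda_jz_jz_j^\top$ satisfies
$\E\|K^{-1}\|^p\leq C_p$, where $C_p$ depends only on $p$, $n$ and $(\lambda_j)$.
\end{lemma}

\Proof
Put $N=n+2p$. Among the first $2N$ indices, choose $N$ with the smallest values of
$\theta_j^2$. These values sum to at most $v/2$. Let $Z$ be the $n\times N$ matrix
formed by the chosen columns. Its rows are independent Gaussian vectors with
covariance at least $I/2$, and
$$
K\succeq\big(\min_{j\leq2N}\lambda_j\big)ZZ^\top .
$$
We have ${\rm tr}\,(ZZ^\top)^{-1}=\sum_id_i^{-2}$, where $d_i$ is the distance
from row $i$ to the span of the other rows. In distribution, row $i$ is the sum of
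an $N_N(0,I/2)$ vector and an independent vector. Given the latter and the other
rows, $2d_i^2$ is noncentral chi-square with $N-n+1=2p+1$ degrees of freedom. It
is therefore stochastically at least as large as a $\chi^2_{2p+1}$ variable, whose
moment of order $-p$ is finite. \qed

\end{document}
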